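# Analyzing the variance of deep tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree network stacks decision trees, each of which receives the prediction of the previous one as an extra feature. Arnould, Boyer and Scornet showed that a second layer can reduce the variance of a tree. Since all layers are fitted on the same labels, we ask how the variance behaves when many more are added.

We study networks that read each raw feature in one layer only, with uninformative features after the first layer. Up to logarithmic factors, $L$ layers of CART with leaves of at least $n/W$ points have in-sample variance $\min(LW,W^3,n)/n$ on pure noise. The variance therefore stops growing at that of a single tree three times as deep, and the critical leaf size is $n^{2/3}$. Above it, every splitting rule generalizes, with a bound that is only polylogarithmic in $L$. Below it, CART drives the training error to zero.

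Overfitting also occurs when features are reused. In dimension one, a deep network can be inconsistent for any leaf size $o(\sqrt n)$.

## 1 Introduction

Deep Forests (DF) [17] are cascades of tree ensembles in which the output of a layer is appended to the raw features of the next. To isolate this mechanism, Arnould, Boyer and Scornet [1] studied networks of two trees. On chessboard distributions, they proved that the second tree gathers similar leaves of the first. This can reduce the variance from $2^k/n$ to $1/n$, where $k$ is the depth of the first tree. In their experiments on DF, adding further layers changed the score very little.

A longer network is subject to two opposite effects. A cut on a raw feature fits some noise, which the new feature passes on to the following layers. A cut on the new feature gathers leaves, and part of that noise is forgotten. Which effect wins? In particular, is there a leaf size that protects a network from overfitting however many layers are stacked?

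**Related Works.** For a single tree, a polylogarithmic leaf size makes the leaf means concentrate [16]. Bounded leaf sizes can lead to inconsistency, even for forests [4]. For cascades, Lyu, He and Zhou [13] analyze two layers of forests, and Lyu et al. [14] show that depth can increase expressiveness exponentially.

Tree networks are close to boosting by branching programs [15, 11] and to multicalibration boosting [7, 8, 9]. We borrow from [15, 11, 7] the idea of weighing the gain of a split against the cost of a merge. The generalization bounds in [7, 8, 9] go through the class of all models reachable in a given number of rounds, so that number must be capped. In adaptive data analysis, Zrnic and Hardt [18] avoid such a cap by restricting how the analyst updates its state, for instance through a contraction. Our upper bound places no restriction of this kind on the splitting rule.

Our main tool is a variant of the weight lemma of Braverman, Rao, Raz and Yehudayoff [2], which was devised to build pseudorandom generators for regular branching programs. A tree that interleaves raw cuts with cuts on the new feature is far from regular, and our variant needs a different potential.

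**Contributions.** We prove a generalization bound that is polylogarithmic in the number of layers, holds for any splitting rule, and applies once leaves contain slightly more than $n^{2/3}$ points. We then analyze stacks of actual CART trees, a case left aside in [1], and show that the exponent $2/3$ cannot be improved. Together, these results give the variance at every depth up to logarithmic factors. Finally, we prove overfitting results that hold for arbitrary labels and allow features to be reused.

**Agenda.** Section 2 defines the networks and Section 3 states the results. The proofs are in the Supplementary Materials.

## 2 Deep tree networks

### 2.1 Description

We observe $n\ge4$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $X$ is uniform on $[0,1]^d$ and $Y\in\{0,1\}$. The regression function is $r(x)=\mathbb E[Y\mid X=x]$, and the risk of an estimator is $R(\hat r)=\mathbb E[(\hat r(X)-r(X))^2]$.

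**Notations.** We write $P_n$ for the empirical measure and $P$ for the law of a new pair, the trained network being held fixed. The mean label is $\bar Y$ over the sample and $\bar Y_A$ over a cell $A$. The letters $c,C$ denote positive universal constants, which may change from line to line.

**Definition 1 (Tree network).** Set $\hat r_0\equiv\bar Y$. For $\ell=1,\dots,L$, layer $\ell$ is a binary tree with cuts of two kinds:

- *raw cuts* $\{x_j\le t\}$, where $j$ belongs to a set $J_\ell$ and $t$ is an observed value of coordinate $j$;
- *cuts on the new feature* $\{\hat r_{\ell-1}(x)\le t\}$.

Every leaf $A$ contains at least $s$ sample points, and $\hat r_\ell=\bar Y_A$ on $A$.

The network has *full access* if $J_\ell=\{1,\dots,d\}$ for all $\ell$. It is *one-pass* if the sets $J_\ell$ are disjoint blocks of $q$ coordinates, and tree $\ell$ depends only on the labels, on blocks $1,\dots,\ell$ of the sample, and on independent randomness.

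We set
$$W=\frac ns,\qquad \Lambda=q\log(nL),\qquad e_\ell=P_n(Y-\hat r_\ell(X))^2 .$$
Thus $W$ bounds the number of leaves of a tree and plays the role of $2^k$ in [1], while $e_\ell$ is the training error.

### 2.2 Splitting rules

A cut is *admissible* if it leaves at least $s$ points on each side. Its *gain* is the decrease in the residual sum of squares. Suppose that a node $\nu$ has $m$ points, that $j$ of them fall on one side, and that $S$ is the sum of $Y_i-\bar Y_\nu$ over that side. The gain is then
$$\frac{m\,S^2}{j(m-j)}\ \ge\ \frac{S^2}{j}.\tag{1}$$

**Definition 2 (CART and centered-CART networks).**

- In a *CART network*, every node takes an admissible cut of maximal gain, of either kind. It is a leaf if no admissible cut has positive gain [3].
- In a *centered-CART network of order $a$*, every tree starts with $a$ levels of centered cuts on the new feature. These divide $[0,1]$ into intervals of length $2^{-a}$, and cuts with an empty side are skipped. Each resulting cell is then grown by CART.

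The first type is the network used in the experiments of [1, Section 3.3], with any number of layers and with a minimal leaf size in place of a maximal depth. The second extends the cut at $1/2$ used in their theory.

## 3 Theoretical study of a deep tree network

### 3.1 Problem setting

**Data generation.** A generalized chessboard [1] is a regular dyadic grid with $r=p>1/2$ on its black cells and $r=1-p$ on its white cells. It is balanced if the colors alternate.

Let $X^{(\ell)}$ be the $\ell$-th block of coordinates. To measure the noise that the later layers absorb, we make their raw features uninformative.

**(H)** $(X^{(2)},\dots,X^{(L)})$ is independent of $(X^{(1)},Y)$.

This covers every regression function of the first block, and in particular every generalized chessboard on that block. We also use the following special case.

**(H0)** $Y$ is a fair coin, independent of $(X^{(1)},\dots,X^{(L)})$.

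The balanced chessboard satisfies (H0) when $d>qL$, because averaging $r$ over one unread coordinate gives $1/2$.

**Why a single pass?** If features can be read again, large leaves alone guarantee nothing.

**Lemma 1.** *Let $d=1$, let $Y$ be a fair coin independent of $X$, and let $n$ be a multiple of $4$. There is a full-access network with $s=n/4$ and $L=n/4+1$ such that $\liminf_{n}R(\hat r_L)>0$.*

A bound valid for all splitting rules must therefore restrict the reuse of features. We return to full access in Section 3.3.

### 3.2 Main results

**Proposition 2 (Large leaves, any splitting rule).** *There is a universal constant $C_0$ with the following property. Consider a one-pass network under (H), and suppose that*
$$\rho:=C_0\sqrt{\frac{W^3\Lambda^3}{n}}\le\frac12 .$$
*With probability at least $1-n^{-2}$, the following holds for all $\ell\le L$.*

1. *Every leaf $A$ of layer $\ell$ satisfies*
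$$\Big|\frac{P_n(A)}{P(A)}-1\Big|\le\rho\qquad\text{and}\qquad\big|\bar Y_A-P(Y=1\mid X\in A)\big|\le\rho .$$
2. *The test and training errors satisfy $|P(Y-\hat r_\ell(X))^2-e_\ell|\le\rho$.*

The condition on $\rho$ reads $s\ge Cn^{2/3}\Lambda$. A count of parameters suggests an error of order $\sqrt{LW/n}$, which is useless beyond $s$ layers. In contrast, for fixed $q$ and $s=n^\alpha$ with $\alpha>2/3$, we have $\rho\to0$ whenever $\log L=o(n^{\alpha-2/3})$. This holds even for a rule designed to overfit.

**Proposition 3 (Small leaves, CART).** *Consider a one-pass CART network under (H). Let $\varepsilon\in(0,1/4]$ and suppose that*
$$C\Lambda/\varepsilon\le s\le c\,\varepsilon^3n^{2/3}/\Lambda^4 .$$
*With probability at least $1-n^{-2}$, we have $e_\ell<\varepsilon$ for all $\ell$ such that $Cs\Lambda/\varepsilon^2\le\ell\le L$.*

The test error is always at least $\mathbb E[r(X)(1-r(X))]$. Suppose that this noise level is positive, and take $q$ fixed, $L=n$ and $s=n^\alpha$. The gap between test and training errors then vanishes for $\alpha>2/3$ and stays bounded away from zero for $0<\alpha<2/3$. In the second case the network memorizes almost all labels, although each prediction averages $n^\alpha$ of them.

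We now follow the in-sample variance $V_L=\mathbb E\,P_n(\hat r_L-1/2)^2$ through the layers.

**Proposition 4 (Variance of a deep CART network).** *Consider a one-pass CART network under (H0), with $s\ge C\Lambda$.*

1. *We have*
$$c\,\Lambda^{-17}\,\frac{\min(LW,\,W^3,\,n)}{n}\ \le\ V_L\ \le\ C\,\Lambda^{3}\,\frac{\min(LW,\,W^3,\,n)}{n}.$$
*The upper bound holds for every splitting rule.*
2. *If the data follow the balanced chessboard with $d>qL$, and if $\rho\le1/2$, then*
$$\Big(p-\frac12\Big)^2+\frac{V_L}{3}\ \le\ R(\hat r_L)\ \le\ \Big(p-\frac12\Big)^2+3V_L .$$

We have not optimized the powers of $\Lambda$. The bias $(p-1/2)^2$ is the one found for two layers in [1, Proposition 3].

Write $W=2^k$, suppose that $2^{3k}\le n$, and ignore logarithms. Each layer adds $2^k/n$ to the variance during the first $4^k$ layers. The variance then stays at $2^{3k}/n$, which is that of a single tree of depth $3k$.

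The cube has a heuristic explanation. If $W$ leaf values are spread over a range $\sigma$, merging two neighbors costs about $s(\sigma/W)^2$ in the sum of squares. This frees one leaf, and a cut on noise gains about $1$. The exchange stops being profitable when $\sigma^2\approx W^3/n$.

**Remark 1.** With large leaves, centered cuts also preserve what the first layer has learned. Consider a one-pass centered-CART network of order $a$ under the assumptions of Proposition 2. Let $\tilde r_\ell$ be $\hat r_\ell$ rounded to the midpoint of its interval. Among midpoint-valued functions that are constant on the leaves of layer $\ell$, it has the smallest training error, and $\tilde r_{\ell-1}$ is such a function. Hence $e_\ell\le P_n(Y-\tilde r_1)^2\le e_1+4^{-a-1}$. Statement 2 of Proposition 2 then gives, for every $\ell\le L$,
$$R(\hat r_\ell)\le R(\hat r_1)+4^{-a-1}+2\rho+n^{-2}.$$

### 3.3 Networks with full access

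Overfitting requires neither new features nor assumption (H).

**Proposition 5 (Overfitting with reused features).** *Let $\varepsilon\in(0,1/4]$. Consider a full-access centered-CART network of order $a=\lfloor\log_2(\varepsilon W/4)\rfloor$.*

1. *In any dimension, suppose that $s\le\varepsilon^{5/4}\sqrt n/8$. Almost surely, whatever the labels, $e_\ell<\varepsilon$ for all $\ell\ge64s^2/\varepsilon^3$.*
2. *Suppose that $d\ge n$ and $C\log n/\varepsilon\le s\le c\,\varepsilon^{4/3}n^{2/3}/(\log n)^{1/3}$. With probability at least $1-2^{-n}$, whatever the labels, $e_\ell<\varepsilon$ for all $\ell\ge Cs\log n/\varepsilon^2$.*
3. *For a generalized chessboard with $d=1$, and for $s$ and $\ell$ as in statement 1,*
$$\sqrt{R(\hat r_\ell)}\ \ge\ \sqrt{p(1-p)\,\frac n{n+1}}-(2\varepsilon)^{1/4}.$$

If $s=o(\sqrt n)$, we may let $\varepsilon\to0$, and statement 3 gives $\liminf R(\hat r_\ell)\ge p(1-p)$. For $p<1$, the deep network is thus inconsistent on distributions for which the two-layer network of [1] has risk $O(1/n)$.

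## 4 Conclusion

A one-pass tree network accumulates noise linearly at first and then saturates, at the level of a tree three times as deep. The leaf size needed to generalize rises from polylogarithmic for one tree to about $n^{2/3}$ for a deep stack.

Our sharp results concern one tree per layer, fitted without cross-validation, with signal in the first block only. In fixed dimension we prove overfitting for $s=o(\sqrt n)$, and only for centered-CART networks. The exact threshold in that case remains open, as does the effect of replacing trees by forests.

## References

[1] L. Arnould, C. Boyer, E. Scornet. Analyzing the tree-layer structure of Deep Forests. *ICML*, 2021.

[2] M. Braverman, A. Rao, R. Raz, A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 43, 2014.

[3] L. Breiman, J. Friedman, R. Olshen, C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

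[4] D. Chetverikov, A. Shaikh, D. Wilhelm. Inconsistency of deep random forests. arXiv:2612.06569, 2026.

[5] R. DeVore. Nonlinear approximation. *Acta Numerica*, 7, 1998.

[6] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[7] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.

[8] I. Globus-Harris, I. Livni Navon. Augmented feature boosting for multicalibration. arXiv:2609.33891, 2026.

[9] D. Haimovich, F. Linder, L. Perini, N. Tax, M. Vojnovic. On the convergence of multicalibration gradient boosting. arXiv:2602.06773, 2026.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

[11] A. Kalai. Learning monotonic linear functions. *COLT*, 2004.

[12] J. Klusowski, P. Tian. Large scale prediction with decision trees. *JASA*, 119, 2024.

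[13] S.-H. Lyu, Y.-X. He, Z.-H. Zhou. Depth is more powerful than width with prediction concatenation in deep forest. *NeurIPS*, 2022.

[14] S.-H. Lyu, J.-H. Wu, Q.-C. Zheng, B. Ye. The role of depth, width, and tree size in expressiveness of deep forest. arXiv:2407.05108, 2024.

[15] Y. Mansour, D. McAllester. Boosting using branching programs. *J. Comput. Syst. Sci.*, 64, 2002.

[16] S. Wager, G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.

[17] Z.-H. Zhou, J. Feng. Deep forest: towards an alternative to deep neural networks. *IJCAI*, 2017.

[18] T. Zrnic, M. Hardt. Natural analysts in adaptive data analysis. *ICML*, 2019.

# Supplementary Materials

## S1 Technical results

**Lemma S1 (Weight of a chain).** *Let $(B_1,\dots,B_t)$ be a Markov chain on finite state spaces, with marginal probabilities $P(\cdot)$. Suppose that for each state $\lambda$ at a time $\ell\ge2$, the transition probability from $B$ to $\lambda$ has the form $\pi_\lambda\mathbb 1_{B\in I_\lambda}$. Fix a state $A$ at time $t$ with $P(A)>0$, and let $h(B)$ be the probability of ending at $A$ from $B$. Define*
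$$w_\ell=\sum_{\lambda\text{ at time }\ell}\ \sum_{B\in I_\lambda}P(\lambda)P(B)\,|h(\lambda)-h(B)| .$$
*Then $\sum_{\ell=2}^tw_\ell\le9P(A)\log\big(1+t/P(A)\big)$.*

*Proof.* Let $\delta=P(A)/t$. Define an even convex function $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=1/(|x|+\delta)$. Then $\varphi(1)\le\varphi'(1)=\log(1+1/\delta)$.

The process $U_\ell=h(B_\ell)$ is a martingale. Take an independent copy $(B'_\ell,U'_\ell)$ and set $\Phi_\ell=\mathbb E\varphi(U_\ell-U'_\ell)$. We have $\Phi_1\ge0$ and $\Phi_t\le2P(A)\log(1+1/\delta)$.

By Jensen's inequality, $\Phi_\ell\ge\mathbb E\varphi(U_\ell-U'_{\ell-1})$. Expand $\varphi$ around $U_{\ell-1}-U'_{\ell-1}$. The linear term has mean zero, so
$$\Phi_\ell-\Phi_{\ell-1}\ge\mathbb E\,\frac{(U_\ell-U_{\ell-1})^2}{2\big(\max(|U_\ell-U'_{\ell-1}|,\,|U_{\ell-1}-U'_{\ell-1}|)+\delta\big)} .$$
Keep only the outcomes $B_\ell=\lambda$, $B_{\ell-1}=B$, $B'_{\ell-1}=B'$ in which both $B$ and $B'$ belong to $I_\lambda$. Writing $u=|h(\lambda)-h(B)|$ and $u'=|h(\lambda)-h(B')|$, we get
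$$\Phi_\ell-\Phi_{\ell-1}\ge\sum_\lambda\pi_\lambda\sum_{B,B'\in I_\lambda}P(B)P(B')\,\frac{u^2}{2(u+u'+\delta)} .$$
By symmetry in $(B,B')$, the fraction can be replaced by
$$\frac{u^2+u'^2}{4(u+u'+\delta)}\ge\frac{(u+u')^2}{8(u+u'+\delta)}\ge\frac{u+u'-\delta}{8}.$$
Since $\pi_\lambda\sum_{B'\in I_\lambda}P(B')=P(\lambda)$, this yields $\Phi_\ell-\Phi_{\ell-1}\ge w_\ell/4-\delta/8$. Summing over $\ell$ gives $\sum w_\ell\le8P(A)\log(1+1/\delta)+P(A)/2$. We conclude because $\log(1+1/\delta)\ge\log 2>1/2$. ∎

**Lemma S2 (Gains along a random order).** *Put $m$ binary labels with mean $\mu$ in uniformly random order, and let $v=\mu(1-\mu)$. Let $G_j$ be the gain of the cut after position $j$. For $u\ge1$:*

1. *$\mathbb P(G_j\ge u)\le2e^{-u}$.*
2. *If $mv\ge Cu$, then $\mathbb P\big(\max_{m/4\le j\le3m/4}G_j\le cv/u\big)\le(m+1)e^{-u}$.*

*Proof.* Let $S_j$ be the sum of the first $j$ labels minus $j\mu$.

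1. By (1), $G_j\le2S_j^2/\min(j,m-j)$. Apply Hoeffding's inequality for sampling without replacement [10] to the smaller side.

2. The labels have the law of independent Bernoulli($\mu$) variables conditioned on summing to $m\mu$. This value is the mode of the sum, so it has probability at least $1/(m+1)$. It is therefore enough to prove the bound $e^{-u}$ for independent labels.

Place $\lceil u\rceil$ consecutive blocks of length $b=\lfloor m/(4\lceil u\rceil)\rfloor\ge m/(16u)$ between positions $m/4$ and $3m/4$. On the event in question, $S_j^2\le cvm/(4u)\le4cvb$ at all their endpoints. Every centered block sum is then at most $4\sqrt{cvb}$ in absolute value.

By the Berry–Esseen theorem, a given block has this property with probability at most $4\sqrt c+2/\sqrt{vb}$. This is below $1/e$ for $c$ small and $C$ large, and the blocks are independent. ∎

Given $\varepsilon$, call a node $\nu$ *rich* if it has at least $4s$ points and $\bar Y_\nu(1-\bar Y_\nu)\ge\varepsilon/2$. In a rich node, all the cuts in statement 2 of Lemma S2 are admissible.

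**Lemma S3 (Number of rich nodes).** *Partition the sample into at most $N_0$ cells, and grow in each cell a tree that has no rich leaf. If the resulting training error is at least $\varepsilon$, these trees have at least $\varepsilon W/2-N_0$ rich nodes.*

*Proof.* Let $N$ be the number of rich nodes. Stop every branch at its first node that is not rich. This leaves at most $N+N_0$ cells and does not decrease the residual sum of squares. A cell with fewer than $4s$ points contributes at most $s$ to that sum. Any other cell contributes at most $\varepsilon/2$ times its size. Hence $n\varepsilon\le s(N+N_0)+n\varepsilon/2$. ∎

## S2 Proof of Lemma 1

Order the sample as $X_{(1)}<\dots<X_{(n)}$. Consider the following three independent events:

- the mean label of the first quarter is below $1/2-2/\sqrt n$;
- the mean label of the second quarter is above $1/2+2/\sqrt n$;
- for all $j\in[n/4,n/2]$, the mean of the last $j$ labels is within $2/\sqrt n$ of $1/2$.

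By the central limit theorem and Kolmogorov's maximal inequality, their intersection has probability bounded away from zero for large $n$. Outside it, we make no cut.

On it, the first tree has three leaves: the first quarter (the low leaf), the second quarter (the high leaf), and the rest. We then treat $i=n/2+1,\dots,3n/4$, one index per layer. The tree first cuts at $X_{(i)}$, and the right side is a leaf. On the left side the new feature takes three values, and that of $X_{(i)}$ is the middle one. A cut on the new feature can thus attach $X_{(i)}$ to either leaf. We choose the high leaf if $Y_{(i)}=1$ and the low leaf otherwise, which preserves the order of the three values.

By the law of large numbers, the final high leaf has mean $2/3+o_{\mathbb P}(1)$. Since raw thresholds are sample values, any $x\in(X_{(i-1)},X_{(i)}]$ follows the same path as $X_{(i)}$. The high leaf therefore contains an interval of length $1/4+o_{\mathbb P}(1)$, on which $r=1/2$. ∎

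## S3 Proof of Proposition 2

A leaf $\lambda$ of a layer $\ell\ge2$ has the form
$$\lambda=\Big(\bigcup_{B\in I_\lambda}B\Big)\cap\{x^{(\ell)}\in K_\lambda\},$$
where $I_\lambda$ is a set of leaves of layer $\ell-1$ and $K_\lambda$ is a box, of volume $|K_\lambda|$. For each $B$, the boxes $K_\lambda$ with $B\in I_\lambda$ partition $[0,1]^q$. Under $P$, the successive leaves of a new point therefore form a chain as in Lemma S1, with $\pi_\lambda=|K_\lambda|$. In what follows, $g$ stands for either $1$ or $Y$.

### S3.1 Concentration within one layer

For $m$ i.i.d. points and a class of sets with shatter coefficient $\mathcal S$, the Vapnik–Chervonenkis inequality [6, Theorem 12.5] bounds the probability of a uniform deviation above $\tau$ by $8\mathcal Se^{-m\tau^2/32}$. For boxes, $\mathcal S\le(m+1)^{2q}$.

For $\ell\ge2$, condition on the labels, the earlier blocks and the external randomness. The leaves of layer $\ell-1$ are then fixed, and the $X_i^{(\ell)}$ are i.i.d. uniform by (H). Apply the inequality to the points with $g=1$ in each of these leaves. For the first layer, apply it to the whole sample.

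Set $\eta=C\sqrt{\Lambda/s}$. By a union bound, the following holds with probability at least $1-n^{-2}$, for all boxes $K$, all $\ell\ge2$ and all leaves $B$ of layer $\ell-1$:
$$\big|(P_n-P)\,g\mathbb 1_K(X^{(1)})\big|\le\eta,\qquad\big|P_n\,g\mathbb 1_B\big(\mathbb 1_K(X^{(\ell)})-|K|\big)\big|\le\eta P_n(B).\tag{2}$$
We work on this event. For $C_0$ large, $W\eta\le\rho/16$.

### S3.2 Propagation through the layers

We show by induction on $t$ that every leaf $A$ of layer $t$ satisfies
$$P(A)\ge\frac1{4W},\qquad|(P_n-P)\,g\mathbb 1_A|\le\frac\rho4P(A).\tag{3}$$

For $t=1$, (2) gives $P(A)\ge1/W-\eta\ge1/(4W)$, and hence
$$|(P_n-P)\,g\mathbb 1_A|\le\eta\le4W\eta P(A).\tag{4}$$
This proves (3) for the first layer.

Let $t\ge2$. By induction, $P_n(B)\le2P(B)$ for all leaves $B$ of earlier layers. By (2),
$$\frac1W\le P_n(A)\le\sum_{B\in I_A}P_n(B)(|K_A|+\eta)\le2P(A)+\eta .$$
This gives the first part of (3) for every leaf of layer $t$.

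Now fix $A$ and let $h$ be as in Lemma S1. Let $h_\ell(x)$ be the value of $h$ at the leaf of layer $\ell$ containing $x$, so that $h_t=\mathbb 1_A$. By (H), $P(g\mathbb 1_A)=P(gh_1)$. Therefore
$$(P_n-P)\,g\mathbb 1_A=(P_n-P)\,gh_1+\sum_{\ell=2}^tP_n\,g(h_\ell-h_{\ell-1}).$$
By (4), the first term is at most $4W\eta P(h_1)=4W\eta P(A)$ in absolute value.

For each leaf $B$ of layer $\ell-1$, we have $\sum_{\lambda:B\in I_\lambda}|K_\lambda|(h(\lambda)-h(B))=0$. It follows that
$$h_\ell-h_{\ell-1}=\sum_\lambda\sum_{B\in I_\lambda}(h(\lambda)-h(B))\,\mathbb 1_B\big(\mathbb 1_{K_\lambda}(x^{(\ell)})-|K_\lambda|\big).$$
The function $h$ depends on later layers. This causes no difficulty, since we apply (2) to each term separately. Using $P_n(B)\le2P(B)$ and $1\le4WP(\lambda)$, we get
$$|P_n\,g(h_\ell-h_{\ell-1})|\le8W\eta\,w_\ell .$$
Lemma S1 then gives
$$|(P_n-P)\,g\mathbb 1_A|\le W\eta\big(4+72\log(1+4WL)\big)P(A)\le C\sqrt{W^3\Lambda^3/n}\;P(A).$$
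The last constant does not depend on $C_0$ or $t$. Hence (3) holds for $C_0$ large enough.

### S3.3 Proof of statements 1 and 2

Taking $g=1$ in (3) gives the bound on $P_n(A)/P(A)$. With $\mu_A=P(Y=1\mid X\in A)$, we also have
$$|\bar Y_A-\mu_A|=\frac{|(P_n-P)(Y-\mu_A)\mathbb 1_A|}{P_n(A)}\le\frac{\rho P(A)/2}{P(A)/2}=\rho .$$
On a leaf $A$, $(Y-\hat r_\ell)^2=(1-2\bar Y_A)Y+\bar Y_A^2$. Summing (3) over the leaves proves statement 2. ∎

## S4 Proof of Proposition 3

Let $Q_\ell=\sum_i(\hat r_\ell(X_i)-\bar Y)^2=n(e_0-e_\ell)$. This is the sum of the gains of all cuts of tree $\ell$.

**Lemma S4 (Progress of one CART layer).** *Consider a one-pass CART network under (H), with $\varepsilon\in(0,1/4]$ and $s\ge C\Lambda/\varepsilon$. With probability at least $1-n^{-2}$, every layer $\ell\ge2$ with $e_\ell\ge\varepsilon$ satisfies*
$$Q_\ell\ge Q_{\ell-1}+c\,\frac{\varepsilon^2W}{\Lambda}-C\Lambda^3\Big(1+\frac{Q_{\ell-1}}{\varepsilon}\Big)^{1/3}.\tag{5}$$
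*Under (H0), the statement includes $\ell=1$.*

*Proof.* Write $z_i=\hat r_{\ell-1}(X_i)$, and identify a node with its sample points.

*Step 1: raw gains.* Condition as in S3.1, and also on the unordered set of points $\{X_i^{(\ell)}\}$. These points are assigned to the indices uniformly at random.

Every possible node is specified by an interval of values of $z$ and by the trace of a box on the point set. There are at most $n^{2q+2}$ such pairs. Fix one, and condition on which indices and which points belong to the node. They are still matched uniformly at random, so any coordinate of the block puts the labels of the node in uniformly random order.

Apply Lemma S2 with $u=C\Lambda$, and take a union bound over layers, nodes and cuts. With probability at least $1-n^{-2}$:

- every raw cut has gain at most $\Gamma=C\Lambda$;
- every rich node has an admissible raw cut with gain at least $\gamma=c\varepsilon/\Lambda$.

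The assumption on $s$ ensures that $1/n\le\gamma\le1$. The rest of the proof is deterministic.

*Step 2: cuts on the new feature.* Call a node *upper* if all cuts above it are on the new feature. An upper node $\nu$ is a union of leaves of layer $\ell-1$. Set
$$T(\nu)=\sum_{i\in\nu}(z_i-\bar Y_\nu)^2 .$$
The means of $z$ and $Y$ agree on any union of such leaves. Hence every nontrivial cut of $\nu$ on the new feature is admissible, and its gain is the decrease in $T$.

Let $G$ be the largest of these gains, or zero if there is no such cut. In the spirit of [12], we compare $G$ with the variation that remains:
$$T(\nu)\le\kappa G,\qquad\kappa=2(1+\log n).\tag{6}$$
To see this, sort the values $z_i-\bar Y_\nu$ as $u_1\ge u_2\ge\cdots$. If $u_j>0$, the cut isolating the values at least $u_j$ has gain at least $ju_j^2$ by (1). Thus $u_j^2\le G/j$. Summing over $j$, and treating the negative values in the same way, gives (6).

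*Step 3: few upper nodes are heavy.* Call an upper node *heavy* if $T(\nu)\ge\gamma$. We count these nodes with Hölder's inequality, as is usual in adaptive approximation [5].

Disjoint upper nodes have disjoint ranges $[\min z_i,\max z_i]$, and at most one of these ranges contains $\bar Y$. In any other node, the numbers $z_i-\bar Y$ have a common sign. Let $\alpha_\nu$ and $\beta_\nu$ be their smallest and largest absolute values. These lie in $[n^{-2},1]$, because $z_i$ and $\bar Y$ are fractions with denominators at most $n$.

Put $\omega_\nu=\log(\beta_\nu/\alpha_\nu)$ and $Q(\nu)=\sum_{i\in\nu}(z_i-\bar Y)^2$. Since $x-\alpha\le x\log(x/\alpha)$ for $x\ge\alpha$,
$$T(\nu)\le\sum_{i\in\nu}(|z_i-\bar Y|-\alpha_\nu)^2\le Q(\nu)\,\omega_\nu^2 .$$
Over disjoint nodes, $\sum Q(\nu)\le Q_{\ell-1}$ and $\sum\omega_\nu\le4\log n$. Hölder's inequality gives $\sum T(\nu)^{1/3}\le Q_{\ell-1}^{1/3}(4\log n)^{2/3}$. A family of disjoint heavy nodes therefore has at most
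$$M=1+\big(16\,Q_{\ell-1}\log^2n/\gamma\big)^{1/3}$$
members.

By (6) and the greedy choice of cuts, $T$ is multiplied by at most $1-1/\kappa$ from an upper node to an upper child. At the root, $T\le n$. Heavy nodes thus occupy at most $D=1+\kappa\log(n/\gamma)$ levels, and there are at most $DM$ of them.

*Step 4: the loss.* The *frontier* consists of the upper nodes with no upper child. It partitions the sample, and the gains above it telescope. Hence
$$Q_\ell=Q_{\ell-1}-\sum_{\nu\in\text{frontier}}T(\nu)+\sum_{\text{cuts at or below the frontier}}\text{gain}.$$

A heavy frontier node has $G>0$, so it is not a leaf. CART must have chosen a raw cut there, whence $G\le\Gamma$ and $T(\nu)\le\kappa\Gamma$. These nodes contribute at most $\kappa\Gamma M$ to the first sum.

Every other frontier node lies in a maximal upper node that is not heavy. Such a node is the root or a child of a heavy node, so there are at most $2DM+1$ of them. As $T$ is superadditive, the corresponding contribution is at most $\gamma(2DM+1)$.

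*Step 5: the gain.* Every rich node is cut with gain at least $\gamma$. By Lemma S3, there are at least $\varepsilon W/2-1$ of them. A rich node strictly above the frontier is heavy, because its gain is at most $T(\nu)$. At most $DM$ rich nodes are therefore above the frontier. Altogether,
$$Q_\ell-Q_{\ell-1}\ge\gamma\big(\varepsilon W/2-2-3DM\big)-\kappa\Gamma M .$$
Finally, $D$ and $\kappa\Gamma$ are at most $C\Lambda^2$, and $M\le C\Lambda(1+Q_{\ell-1}/\varepsilon)^{1/3}$. This proves (5). ∎

We can now prove Proposition 3. Since $Q_{\ell-1}\le n/4$, the upper bound on $s$ makes the negative term of (5) at most half of $c\varepsilon^2W/\Lambda$. Thus, for $\ell\ge2$,
$$e_\ell\ge\varepsilon\quad\Longrightarrow\quad e_{\ell-1}\ge e_\ell+c\varepsilon^2/(s\Lambda).$$
This implication can be iterated down to the first layer. If $e_\ell\ge\varepsilon$, we obtain $1/4\ge e_1\ge(\ell-1)c\varepsilon^2/(s\Lambda)$, which fails for $\ell\ge Cs\Lambda/\varepsilon^2$. ∎

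## S5 Proof of Proposition 4

Since $P_n\hat r_L=\bar Y$, we have
$$nV_L=\mathbb EQ_L+1/4.\tag{7}$$

### S5.1 Proof of statement 1 (upper bound)

Clearly $V_L\le1/4$. If $\rho\le1/2$, Proposition 2 gives $V_L\le\rho^2+n^{-2}$, and this inequality is trivial otherwise. It remains to prove that $nV_L\le CLW\Lambda$.

Condition on the $L$ blocks of the sample. The partition of the sample at layer $\ell$ is determined by the previous partition and by:

- an ordering of its cells, with at most $n^W$ choices;
- the shape of a tree, with at most $4^W$ choices;
- fewer than $W$ cuts, with at most $(q+1)n$ choices each.

The final partition therefore belongs to a family of at most $e^{CLW\Lambda}$ partitions, each with at most $W$ cells. This family does not depend on the labels.

For a fixed partition with cell sizes $n_A$, let $Z=\sum_An_A(\bar Y_A-1/2)^2$. The variables $\sqrt{n_A}(\bar Y_A-1/2)$ are independent and sub-Gaussian with variance proxy $1/4$, so $\mathbb Ee^Z\le2^{W/2}$. By Jensen's inequality,
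$$nV_L\le\mathbb E\max Z\le\log\sum\mathbb Ee^Z\le CLW\Lambda .$$

### S5.2 Proof of statement 1 (lower bound)

If $W^3\le C\Lambda^{17}$, the bound follows from (7). Assume the contrary, with $C$ large.

Apply Lemma S4 with $\varepsilon=1/8$. Chebyshev's inequality gives $e_0\ge3/16$ with probability at least $1-4/n$. Both events hold together with probability at least $1/2$, and we work on their intersection.

If $e_\ell<1/8$, then $Q_\ell\ge n/16$. Otherwise, (5) gives
$$Q_\ell\ge\psi(Q_{\ell-1}),\qquad\psi(x)=x+2c_1W/\Lambda-C_1\Lambda^3(1+x)^{1/3},$$
with universal constants $c_1,C_1$.

Define $x_0$ by $1+x_0=(c_1W/(C_1\Lambda^4))^3$. For $x\le x_0$, we have $\psi(x)\ge x+c_1W/\Lambda$. Because $W^3\ge C\Lambda^{17}$, the function $\psi$ is increasing on $[x_0,\infty)$, and $x_0\ge cW^3\Lambda^{-12}$. In all cases,
$$Q_\ell\ge\min\big(Q_{\ell-1}+c_1W/\Lambda,\ x_0,\ n/16\big).$$
Starting from $Q_0=0$, we get $Q_L\ge\min(c_1LW/\Lambda,\,x_0,\,n/16)$. We conclude with (7).

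### S5.3 Proof of statement 2

The conditional mean of $r(X)$ given the $L$ blocks is $1/2$. Hence
$$R(\hat r_L)=(p-1/2)^2+\mathbb E\,P(\hat r_L-1/2)^2 .$$
On the event of Proposition 2, $P(A)/P_n(A)\in[2/3,2]$ for every leaf $A$. The complement of this event contributes at most $1/(4n^2)$ to either variance, and $1/(4n^2)\le V_L/n$ by (7). The last expectation therefore lies between $V_L/3$ and $3V_L$. ∎

## S6 Proof of Proposition 5

Suppose that every rich node has an admissible cut with gain at least $\gamma$, where $\gamma\le1$ and
$$\gamma\varepsilon^3W^3\ge128\,n.\tag{8}$$
In particular, $a\ge0$.

The centered cuts of layer $\ell$ gather leaves of layer $\ell-1$ whose values lie in an interval of length $2^{-a}<8/(\varepsilon W)$. The residual sum of squares after these cuts exceeds $ne_{\ell-1}$ by at most
$$n4^{-a-1}\le\frac{16n}{(\varepsilon W)^2}\le\frac{\gamma\varepsilon W}8 .$$
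If $e_\ell\ge\varepsilon$, Lemma S3 with $N_0=2^a\le\varepsilon W/4$ shows that CART then gains at least $\gamma\varepsilon W/4$. Hence $e_{\ell-1}\ge e_\ell+\gamma\varepsilon/(8s)$. Iterating down to $e_0\le1/4$, we obtain
$$e_\ell<\varepsilon\quad\text{for all }\ell\ge2s/(\gamma\varepsilon).\tag{9}$$
It remains to find $\gamma$ in each case.

### S6.1 Proof of statement 1

Order a rich node $\nu$ along the first coordinate, whose values are almost surely distinct. Let $S_j$ be the centered partial sums of its labels. Then
$$|S_{s+1}-S_s|\ge\min(\bar Y_\nu,1-\bar Y_\nu)\ge\varepsilon/2 .$$
The cuts after positions $s$ and $s+1$ are both admissible, and one of them has $|S_j|\ge\varepsilon/4$. By (1), we may take $\gamma=\varepsilon^2/(32s)$. Condition (8) becomes $s\le\varepsilon^{5/4}\sqrt n/8$, and (9) is the claim.

### S6.2 Proof of statement 2

There are at most $3^n$ ways to choose a subset of the sample and to label it. Fix a rich choice. The $d$ coordinates order it independently and uniformly.

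Apply Lemma S2 with $u=3\log n$, and set $\gamma=c\varepsilon/\log n$. A given coordinate fails to offer an admissible cut with gain at least $\gamma$ with probability at most $(n+1)/n^3\le1/6$. The probability that all coordinates fail for some rich choice is thus at most $3^n6^{-d}\le2^{-n}$. The upper bound on $s$ gives (8), and (9) is the claim.

### S6.3 Proof of statement 3

Let $X_{(0)}=0$ and $\Delta_i=X_{(i)}-X_{(i-1)}$. As in Section S2, $\hat r_\ell$ is constant on each interval $(X_{(i-1)},X_{(i)}]$. Let $f$ be equal to $Y_{(i)}$ on this interval. Conditioning on the design gives
$$\mathbb E\int_0^{X_{(n)}}(f-r)^2\ge p(1-p)\,\mathbb EX_{(n)}=p(1-p)\frac n{n+1}.$$

On the other hand, $\mathbb E\sum_i\Delta_i^2\le2/n$, and statement 1 gives $\sum_i(\hat r_\ell(X_i)-Y_i)^4\le ne_\ell\le n\varepsilon$. By the Cauchy–Schwarz inequality,
$$\mathbb E\int_0^{X_{(n)}}(\hat r_\ell-f)^2=\mathbb E\sum_i\Delta_i\big(\hat r_\ell(X_{(i)})-Y_{(i)}\big)^2\le\sqrt{2\varepsilon}.$$
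The triangle inequality in $L^2$ completes the proof. ∎
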